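\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\bf\large Discriminant function coefficients in arbitrary dimension:\\ a necessary and sufficient condition for asymptotic normality}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider linear combinations of the sample discriminant function coefficients for two normal groups, using the Moore--Penrose inverse when the dimension exceeds the degrees of freedom. Their total variation distance to an explicit normal law is shown to be at most $C\eta$. Here $C$ is an absolute constant, and $\eta$ is an explicit function of the sample size and the population eigenvalues. Nothing is assumed about these eigenvalues, the mean vectors, or the ratio of dimension to sample size. Conversely, the approximation holds uniformly in the means and in the linear combination only if $\eta\to0$. For well-conditioned covariance matrices the condition is $\min(n,|p-n|)\to\infty$. For equicorrelated variables with $p\ge2n\to\infty$ it is $p=o(n^4)$.
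\end{abstract}

\noindent AMS Classification: 62H10, 62H30, 62E17, 60F05, 60B20

\section{Introduction}

The coefficients of Fisher's linear discriminant function are the product of the inverse pooled covariance matrix and the difference of the two sample means. In many data sets the number of variables $p$ is close to, or far above, the number of degrees of freedom $n$. For $p>n$ the inverse is commonly replaced by the Moore--Penrose inverse (see, e.g., Raudys and Duin (1998)). The variables in such data are often strongly dependent, so the population eigenvalues can have very different orders of magnitude.

For $p<n$ the distribution of the coefficients was studied by Bodnar and Okhrin (2011) and Kotsiuba and Mazur (2016). Bodnar, Mazur, Ngailo and Parolya (2017) gave a stochastic representation for their linear combinations. From it they deduced, in their Theorem~4, asymptotic normality when $p/n\to c\in[0,1)$. That theorem needs no bounds on the population eigenvalues, because the ordinary inverse is equivariant under all nonsingular linear maps. Location mixtures of normal laws were treated by Bodnar, Mazur and Parolya (2019).

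The Moore--Penrose inverse lacks this equivariance, and less is known for $p>n$. Cook and Forzani (2011) found its first two moments for a spherical population, and Imori and von Rosen (2020) bounded them in general. First-order limits for bounded spectra and $p/n\to c\in(1,\infty)$ are given by Bodnar and Parolya (2024); see also Hong, Li and Pan (2026). Dimension-free first-order results for the related problem of ridge regression are due to Cheng and Montanari (2024). The quantities $\tau$ and $\nu$ used below are familiar from this literature.

Central limit theorems for bilinear forms in functions of a sample covariance matrix were proved by Bai, Miao and Pan (2007), Yang (2020), and Yin and Zhou (2024). The closest to our problem is Theorem~2.6 of Yang (2020). It allows non-normal data, and it yields the limit law of the Moore--Penrose inverse between two deterministic vectors. It assumes that $p/n$ stays away from $0$, $1$ and $\infty$ and that the population spectrum is bounded and regular, and it gives no rate. In that regime the covariance kernel appearing below is the Gaussian part of Yang's kernel.

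For normal data, the present paper removes all of these restrictions and determines exactly when the normal approximation is uniformly valid. We prove a total variation bound $C\eta$ for every $p\ne n$, every positive definite covariance matrix, all mean vectors and all linear combinations (Theorem~\ref{main}). We then show that $\eta\to0$ is also necessary (Theorem~\ref{nec}). The condition has two parts: an effective number of degrees of freedom must diverge, and no single population eigenvalue may dominate the fluctuations. The second part has no counterpart for $p<n$.

The proofs use Schur complements and Gaussian integration by parts (see Pastur and Shcherbina (2011)), and recursive moment bounds of the kind found in He, Knowles and Rosenthal (2018). The combination of integration by parts with Stein's method follows Chatterjee (2009) and Lambert, Ledoux and Webb (2019). The main difficulty is that the leading variance term can almost vanish, so that all errors must be small relative to it. Expansions designed for this purpose are introduced in Section~2.3.

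Section~2 contains the finite-sample results: exact identities in Section~2.1, eigenvalue bounds in Section~2.2, and moment bounds in Section~2.3. The normal approximation is established in Section~3. Necessity is proved in Section~3.1, and special covariance structures are examined in Section~3.2.

\section{Finite-sample properties of the discriminant function coefficients}

Take independent samples of sizes $n_1$ and $n_2$ from $\mathcal N_p(\mu_1,\Sigma)$ and $\mathcal N_p(\mu_2,\Sigma)$, with $\Sigma$ positive definite. Put
\[
n=n_1+n_2-2\ge1,\qquad \lambda=1/n_1+1/n_2,\qquad \mu=\mu_1-\mu_2,
\]
and assume $p\ne n$. The difference $\breve x$ of the sample means and the pooled covariance matrix $S_{pl}$ are independent, with $\breve x\sim\mathcal N_p(\mu,\lambda\Sigma)$ and $nS_{pl}\sim\mathcal W_p(n,\Sigma)$. For a constant vector $l\neq0$ we study
\[
\hat\theta=l^T\hat a,\qquad \hat a=S_{pl}^+\breve x .
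\]
By orthogonal equivariance we use coordinates in which $\Sigma=\diag(\sigma_1,\dots,\sigma_p)$ with $\sigma_1\ge\dots\ge\sigma_p$. The Euclidean, operator and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

Let $\tau=0$ if $p<n$. If $p>n$, let $\tau>0$ solve $\sum_i\sigma_i/(\sigma_i+\tau)=n$. Define
\begin{gather*}
q_i=\frac{\sigma_i}{\sigma_i+\tau},\qquad r_i=1-q_i,\qquad m_i=q_ir_i,\\
\nu=n-\sum_iq_i^2,\qquad \bar q=\frac1\nu\sum_im_iq_i,\qquad \omega=\bar q^2+\frac1\nu\sum_im_i^2,
\end{gather*}
and, with the convention $0/0=0$,
\begin{equation}\label{eta}
\eta=\max\Big\{\frac1{\sqrt\nu},\ \frac{\max_im_i}{\sqrt{\nu\omega}}\Big\}.
\end{equation}
For $p<n$ this gives $\nu=n-p$ and $\eta=(n-p)^{-1/2}$. Further, let
\[
\Lambda=\diag(q_i),\qquad A=\Sigma(\Sigma+\tau I)^{-2},\qquad u=A^{1/2}l,\qquad d=A^{1/2}\mu .
\]
With $T=(\nu/n)A^{-1/2}S_{pl}^+A^{-1/2}$ and $g\sim\mathcal N_p(0,I)$ independent of $T$, we have
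\begin{equation}\label{rep}
\frac\nu n\hat\theta=u^TT(d+\sqrt\lambda\,\Lambda g).
\end{equation}

In the remainder of this section $p>n$. Then $\nu=\sum_im_i\le\min(n,p-n)$. Hence $\bar q$ is a weighted mean of the $q_i$, and $q_p\le\bar q\le\sqrt\omega\le1$. Put
\[
\eps=\max\{\sqrt\omega,\max_im_i\}\le1,\qquad \gamma=\sqrt\omega/\eps .
\]
Since $m_i^2\le\nu\omega$, for $\nu\ge1$ it holds that
\begin{equation}\label{par}
\nu^{-1/2}\le\gamma\le1,\qquad \eta=\frac{\eps}{\sqrt{\nu\omega}}=\frac1{\gamma\sqrt\nu}\le1 .
\end{equation}
Rescaling $\Sigma$ changes neither the $q_i$ nor the law of $T$, so we take $\tau=1$. We write $nS_{pl}=\nu YY^T$ with $Y=\nu^{-1/2}\Sigma^{1/2}Z$, where $Z$ is a standard Gaussian $p\times n$ matrix with rows $z_i^T$.

\subsection{Stochastic representation and integration by parts}

We use functions of two auxiliary variables $z,w$ near $1$. An omitted argument is always $w$. The Taylor \emph{coefficients} at $1$ are denoted by $f^{(a)}$, or $f^{(a,b)}$ for two variables, and $f[z,w]=(f(z)-f(w))/(z-w)$.

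Define the diagonal matrices $Q=\Sigma(\Sigma+wI)^{-1}$, $P=I-Q$ and $M=PQ=wP'$, with entries $Q_i,P_i,M_i$. Put
\begin{equation}\label{t}
t=\frac w\nu(n-\tr Q)=(w-1)+\frac{(w-1)^2}\nu\sum_im_iQ_i,\qquad k(z,w)=\frac1{t[z,w]} .
\end{equation}
Since $t^{(1)}=1$, $t^{(2)}=\bar q$ and $t^{(3)}=\bar q^2-\omega$, we get
\begin{equation}\label{kc}
k^{(0,0)}=1,\qquad k^{(1,0)}=k^{(0,1)}=-\bar q,\qquad k^{(1,1)}=\omega+\bar q^2 .
\end{equation}
The random functions we need are
\begin{gather*}
G=(Y^TY+tI)^{-1},\qquad R=I-YGY^T,\qquad \rho=\frac w\nu\tr G-1,\\
\Gamma=M^{-1/2}(R-P)M^{-1/2},\qquad \Psi=\Gamma Q,\\
N(z,w)=\sqrt{zw}\,M(w)^{-1/2}YG(w)G(z)Y^TM(z)^{-1/2}.
\end{gather*}
Note that $M^{-1/2}RQM^{-1/2}=I+\Psi$.

For a set $J$ of at most two indices, a subscript $J$ selects the rows of $Y$ or $Z$, or the principal block of a $p\times p$ matrix. Let $Y_-$ be $Y$ without the rows in $J$, and let $G_-=(Y_-^TY_-+tI)^{-1}$. We assume $\nu\ge2$, so that $G_-(1)$ exists. Its eigenvalues are denoted by $\kappa_1\ge\dots\ge\kappa_n$.

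\begin{lemma}\label{alg}
(a) $T_{ij}=\delta_{ij}+\Gamma^{(1)}_{ij}+(q_i+q_j-1)\Gamma^{(0)}_{ij}$.

(b) $N=k(I+\Xi)$, where $\Xi(z,w)=Q(z)\Gamma(z)-\Gamma(w)P(w)+w\Gamma[z,w]$.

(c) Let $f_a=w\kappa_a/(1+t\kappa_a)$. There are independent standard normal vectors $\xi_a\in\mathbb R^{|J|}$, independent of $Y_-$, such that
\[
\Gamma_J=(P_J+UQ_J)^{-1}(I-U),\qquad U=\frac w\nu Z_JG_-Z_J^T=\frac1\nu\sum_{a=1}^nf_a\xi_a\xi_a^T .
\]
Moreover, $(P_J+UQ_J)^{-1}=I+\Psi_J$. With $\Delta=\det(P_J+UQ_J)$, one has $\Gamma_{ij}=-U_{ij}/\Delta$ for $J=\{i,j\}$, $i\ne j$.
\end{lemma}

\begin{proof}
(a) We have $(YY^T)^+=YG(1)^2Y^T=R'(1)$ and $A=M(1)$. Differentiate $R=P+M^{1/2}\Gamma M^{1/2}$ and use $M_i'(1)=m_i(2q_i-1)$.

(b) The resolvent identity gives $YG(w)G(z)Y^T=kR[z,w]$. Insert $R=P+M^{1/2}\Gamma M^{1/2}$ and use
\begin{align*}
\sqrt{zw}\,P[z,w]&=M(z)^{1/2}M(w)^{1/2},\\
\sqrt{zw}\,M(w)^{-1/2}M(z)^{1/2}&=wI+(z-w)Q(z),\\
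\sqrt{zw}\,M(w)^{1/2}M(z)^{-1/2}&=wI+(z-w)P(w).
\end{align*}

(c) Take $\xi_a$ to be $Z_J$ times the $a$th unit eigenvector of $G_-(1)$. By the Woodbury formula, $R_J=(I+Y_JG_-Y_J^T)^{-1}=(I+BUB)^{-1}$ with $B=Q_J^{1/2}P_J^{-1/2}$. Hence
\[
I+\Psi_J=M_J^{-1/2}R_JB=(P_J+UQ_J)^{-1}.
\]
Subtracting $I$ and cancelling $Q_J$ on the right gives $\Gamma_J$. The last claim is Cramer's rule.
\end{proof}

Let $X$ be a deterministic $p\times p$ matrix, possibly depending analytically on $w$. Denote by $D_X$ the derivative with respect to $Y$ in the direction
\[
V=-\frac w\nu QM^{-1/2}XM^{-1/2}YG .
\]

\begin{lemma}\label{ibp}
Put $\Omega=\rho(I+\Psi)-\nu^{-1}N(w,w)Q$. Let $F$ be a $C^1$ function of the full-rank matrix $Y$, such that $F$ and its gradient are bounded by a polynomial in $\|Y\|$ and $\|Y^+\|$. Then
\begin{equation}\label{ibp1}
\E[F\tr\{X(\Gamma+\Omega)\}]=\E[D_XF].
\end{equation}
This holds for each Taylor coefficient in $w$, once $\nu$ is large in terms of its order and the degree of the polynomial. Furthermore,
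\begin{equation}\label{ibp2}
\nu D_X\Gamma(z)=(I+\Psi(z))XN(z,w)+\{(I+\Psi(z))XN(z,w)\}^T .
\end{equation}
\end{lemma}

\begin{proof}
Gaussian integration by parts gives
\[
\E[D_XF]=\E[F\{\nu\tr(Y^T\Sigma^{-1}V)-\operatorname{div}V\}].
\]
To justify it, insert a smooth cutoff $\chi(\tr G(1)/L)$ and let $L\to\infty$. Dominated convergence applies because $\|Y^+\|$ has finite moments up to order $p-n\ge\nu$.

From $\mathrm d(YG)=R\,\mathrm dY\,G-YG\,\mathrm dY^T\,YG$ we obtain, for constant $B$,
\[
\operatorname{div}(BYG)=\tr G\,\tr(BR)-\tr(BYG^2Y^T).
\]
Since $w\Sigma^{-1}Q=P$, the expression in braces equals
\[
\tr\big[M^{-1/2}XM^{-1/2}\{-(I-R)P+(1+\rho)RQ-\nu^{-1}wYG^2Y^TQ\}\big],
\]
which is $\tr\{X(\Gamma+\Omega)\}$. Formula \eqref{ibp2} follows from $\mathrm dR=-R\,\mathrm dY\,GY^T-YG\,\mathrm dY^TR$ and $wQ(w)M(w)^{-1/2}=\sqrt{zw}\,Q(z)M(z)^{-1/2}$.
\end{proof}

\subsection{Eigenvalues of the generalized inverse}

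We write $F\prec a$, or $F=O_\prec(a)$, if for every $r\ge1$ there are $C_r$ and $\nu_r$ such that $\|F\|_{L^r}\le C_ra$ whenever $\nu\ge\nu_r$. These constants never depend on $n,p,\Sigma$ or on matrix indices. By H\"older's inequality such bounds can be multiplied.

Let $Z_0$ be a standard Gaussian $a\times b$ matrix, and let $B,D$ be deterministic. Then
\begin{align}
\|BZ_0D\|&\prec\|B\|\|D\|_F+\|B\|_F\|D\|,\label{g1}\\
\|Z_0^TDZ_0-(\tr D)I\|&\prec\sqrt b\,\|D\|_F+b\|D\|\qquad(D\succeq0).\label{g2}
\end{align}
The first bound is Proposition~10.1 of Halko, Martinsson and Tropp (2011) combined with Gaussian concentration. The second is Lemma~1 of Laurent and Massart (2000) applied on a $1/4$-net of the sphere. If $D$ is $a\times a$ and $|a-b|\ge\nu/2$, then also
\begin{equation}\label{g3}
\nu\|Z_0^+D\|^2\prec\|D\|^2+\|D\|_F^2/\nu,\qquad \nu\|Z_0^+D\|_F^2\prec\|D\|_F^2 .
\end{equation}

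To verify \eqref{g3}, put $h=|a-b|$. Proposition~A.3 of Halko et al.\ (2011) gives $\|Z_0^+\|^2\prec(a+h)/h^2$. Also $\|Z_0^+\|_F^2\prec\min(a,b)/h$, since it is a sum of $\min(a,b)$ variables distributed as $1/\chi^2_{h+1}$. Let $O$ be the orthogonal polar factor of an independent standard Gaussian $a\times a$ matrix $Z_1$. Then $Z_0^+O$ has the law of $Z_0^+$, and $\E[Z_1|O]=c_a\sqrt a\,O$ with $\inf_ac_a>0$. By Jensen's inequality it suffices to bound $a^{-1/2}Z_0^+Z_1D$. For the operator norm use \eqref{g1} and $\|D\|_F^2\le a\|D\|^2$. For the Frobenius norm use $\|BZ_1D\|_F\prec\|B\|_F\|D\|_F$.

\begin{lemma}\label{eig}
Let $|J|\le2$.

(a) $\kappa_1\prec1$ and $\sum_a\kappa_a\prec\nu$.

(b) If $J\neq\emptyset$, then $1/\Delta(1)\prec1$.

(c) There is a deterministic integer $0\le h\le2\nu$ such that
\[
\max_{a\le h}|\kappa_a-1|\prec\eps,\qquad \max_{a>h}\kappa_a\prec\eps,\qquad \sum_{a>h}\kappa_a\prec\nu\eps .
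\]
\end{lemma}

\begin{proof}
With sums over $i\notin J$,
\[
\frac{x^TG_-(1)x}\nu=\max_y\Big\{2x^Ty-\sum\sigma_i(z_i^Ty)^2\Big\}=\min\Big\{\sum\frac{b_i^2}{\sigma_i}:\ \sum b_iz_i=x\Big\}.
\]
This form is therefore convex and nonincreasing in $(\sigma_i)$, and concave and nondecreasing in $(1/\sigma_i)$. We also use that a vector with entries in $[0,1]$ and sum $s$ dominates a convex combination of zero-one vectors with $\lfloor s\rfloor$ ones each.

(a) Apply this decomposition to the numbers $2\sigma_i<1$, $i\notin J$. Then $G_-(1)$ is bounded above by a deterministic convex combination of matrices
\[
\nu(\tilde Z^T\tilde\Sigma\tilde Z)^{-1}\preceq\nu\tilde Z^+\tilde\Sigma^{-1}(\tilde Z^+)^T,
\]
in which each $\sigma_i<1/2$ has been replaced by $1/2$ or its row has been deleted. Here $\tilde\Sigma\succeq I/2$ and $\tr\tilde\Sigma^{-1}\le\sum_i\min(1/\sigma_i,4\sigma_i)\le9\nu$. Since $\min(2\sigma_i,1)\ge q_i+m_i$, the matrix $\tilde Z$ has at least $n+\nu-3$ rows. Now use \eqref{g3} and Minkowski's inequality.

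(b) Apply the decomposition to the numbers $2/\sigma_i<1$, $i\notin J$. This gives a lower bound, in each term of which every $\sigma_i>2$ has been replaced by $2$ or by $\infty$. Since $1-2/\sigma_i\le q_i^2$, at most $n-\nu+1$ values are infinite. The finite ones form a matrix $\tilde\Sigma\preceq2I$ with $\tr\tilde\Sigma\le9\nu$; let $\tilde Z$ consist of the corresponding rows.

Choose a matrix $O$ with $\lfloor\nu\rfloor-1$ orthonormal columns orthogonal to the rows with $\sigma_i=\infty$, as a function of those rows. The constraint $\sum b_iz_i=x$ implies $|O^Tx|^2\le\|\tilde\Sigma^{1/2}\tilde ZO\|^2\sum b_i^2/\sigma_i$. So $U(1)$ dominates a convex combination of matrices
\[
Z_JOO^TZ_J^T\big/\|\tilde\Sigma^{1/2}\tilde ZO\|^2 .
\]
By \eqref{g1} and \eqref{g3} their inverses have norm $\prec1$. Convexity gives $\|U(1)^{-1}\|\prec1$. Finally, $\Delta(1)\ge\min\{1,\lambda_{\min}(U(1))\}^2$.

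(c) If $\eps$ exceeds a small absolute constant, take $h=0$ and use (a). Otherwise split the indices outside $J$ into $H=\{\sigma_i>1\}$ and $K=\{\sigma_i\le1\}$. On $K$ we have $\sigma_i\le4m_i$, and on $H$ we have $1/\sigma_i\le4m_i\le8m_iq_i$. Therefore
\[
\|\Sigma_K\|,\|\Sigma_H^{-1}\|\le4\eps,\qquad \tr\Sigma_K^2\le16\nu\eps^2,\qquad \tr\Sigma_H^{-1}\le8\nu\eps,\qquad \tr\Sigma_K=\nu(1+O(\eps)).
\]
The number $h=n-|H|=\sum_{K\cup J}q_i-\sum_Hr_i$ lies in $[\nu/2,2\nu]$ for large $\nu$. By \eqref{g3}, $\|Y_H^+\|^2\prec\eps$ and $\|Y_H^+\|_F^2\prec\nu\eps$. As $Y_-^TY_-\succeq Y_H^TY_H$, this proves the claims for $a>h$.

Now let the columns of $O$ be an orthonormal basis of $\ker Y_H$, and put $B=Y_KO$. By \eqref{g2}, $\|B^TB-I\|\prec\eps$. The min-max principle gives $\kappa_h\ge1-\|B^TB-I\|$. Given $Y_H$, the matrices $B$ and $Y_KY_H^+$ are independent, so \eqref{g1} yields $\|B^TY_KY_H^+\|\prec\eps$.

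Take a unit vector $y$ with $|Y_-y|^2=1/\kappa_1$ and decompose it orthogonally as $y=Ox+Y_H^+Y_Hy$. Then
\[
x=B^TY_Ky-(B^TB-I)x-B^TY_KY_H^+Y_Hy .
\]
Multiplying $1=|x|^2+|Y_H^+Y_Hy|^2$ by $\kappa_1$, we conclude from (a) that
\[
\kappa_1\le\big(\|B\|+\sqrt{\kappa_1}\|B^TB-I\|+\|B^TY_KY_H^+\|\big)^2+\|Y_H^+\|^2=1+O_\prec(\eps).\qedhere
\]
\end{proof}

\subsection{Moment bounds}

When $\eps$ is small, there are cancellations between the Taylor coefficients of $\Gamma$. The following class keeps track of them. For a random function analytic at $z=w=1$, let $f\prec a$ mean that each Taylor coefficient is $\prec a$. We write $f\in\cA$ if, for every integer $s\ge0$,
\[
f=\big(\text{a polynomial of degree $<s$ in }\eps z,\ \eps/z,\ \eps w,\ \eps/w\text{ with coefficients}\prec1\big)+O_\prec(\eps^s).
\]
The constants may depend on $s$ and on the order of the Taylor coefficient. We write $f\in a\cA$ if $f/a\in\cA$. Three rules will be used.

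\begin{enumerate}
\item[(R1)] The class $\cA$ is closed under products, and under linear combinations with deterministic weights of bounded absolute sum. It is also closed under $z\partial_z$, $w\partial_w$, and the substitutions $z=w$ and $w=1$.
\item[(R2)] If $f\in\cA$ and $f_0=f(1,1)$ satisfies $1/f_0\prec1$, then $1/f\in\cA$. Indeed, $e=1-f/f_0\in\cA$ satisfies $e\prec\eps$. Also $1/f\prec1$, and $1/f=f_0^{-1}\sum_{j<s}e^j+e^s/f$.
\item[(R3)] If $f(w)\in\cA$, then $wf[z,w]\in\cA$. Indeed, this operation maps $w^j$, $j\in\mathbb Z$, to a sum of monomials $\pm z^aw^b$ with $|a|+|b|=|j|$.
\end{enumerate}

A \emph{functional of order $s$} is a fixed finite linear combination $\ell$ of Taylor coefficients that annihilates $w^j$ for all $|j|<s$. For $f\in\cA$ we have $\ell f\prec\eps^s$ in one variable and $(\ell\otimes\ell)f\prec\eps^{2s}$ in two. The functionals $f^{(1)}$ and $f^{(2)}$ have order one, and $f^{(2)}+f^{(3)}$ has order two.

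\begin{theorem}\label{mom}
Uniformly in $i,j$,
\[
\Gamma_{ij},\ \Psi_{ij},\ \Xi_{ij}\in\nu^{-1/2}\cA,\qquad \rho,\ \Omega_{ij}\in\nu^{-1}\cA,
\]
and
\begin{equation}\label{fine}
\Gamma^{(1)}_{ij},\ \Gamma^{(2)}_{ij}\prec\sqrt{\omega/\nu},\qquad \Gamma^{(2)}_{ij}+\Gamma^{(3)}_{ij}\prec\eta\omega .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the deterministic functions.} If $\sigma_i\le1$, then $P_i=(1+\sigma_i/w)^{-1}\in\cA$ and $Q_i,M_i\in m_iw^{-1}\cA$. If $\sigma_i>1$, then $Q_i=(1+w/\sigma_i)^{-1}\in\cA$ and $P_i,M_i\in m_iw\cA$. In particular, all these functions belong to $\cA$. Put $\alpha=\nu^{-1}\sum_{\sigma_i>1}m_i$, so that $\alpha\le2\bar q\le2\gamma\eps$. With $\pi_i=(m_i/\eps)^2$ in the first case and $\pi_i=m_i/\eps$ in the second,
\begin{equation}\label{pi}
Q_i(z)M_i(w)\in\pi_i\cA,\qquad \sum_i\pi_i\le3\nu .
\end{equation}

Let $\phi=(1+t)/w$. We have $Q_i-\mathbf 1\{\sigma_i>1\}\in(m_i/\eps)\cA$ and $w-2+1/w\in\eps^{-1}\cA$. Hence \eqref{t} gives
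\[
\phi\in1+\alpha(w-2+1/w)+\gamma^2\cA\subset\cA .
\]
By (R3), $1/k=\phi(z)+w\phi[z,w]\in1+\alpha(z+w-2)+\gamma^2\cA$. So $e=1/k-1\in\gamma\cA$, and $k\in\cA$ by (R2). From $k=1-e+e^2k$ we obtain
\begin{equation}\label{k}
k\in1-\alpha(z+w-2)+\gamma^2\cA .
\end{equation}

\emph{Step 2: preliminary bounds.} With $h$ from Lemma~\ref{eig}(c), write
\[
f_a=\frac{\kappa_a}{\kappa_a\phi+(1-\kappa_a)/w}\quad(a\le h),\qquad f_a=\frac{\kappa_a}\eps\cdot\frac{\eps w}{1-\kappa_a+\kappa_aw\phi}\quad(a>h).
\]
The denominators depending on $w$ lie in $\cA$ and equal $1$ at $w=1$. Let $\beta_a=1$ for $a\le h$ and $\beta_a=\kappa_a/\eps$ for $a>h$. Then $\sum\beta_a\prec\nu$, $\sum\beta_a^2\prec\nu$ and $f_a/\beta_a\in\cA$. The coefficients and remainders supplied by (R2) are functions of $Y_-$. They are bounded, simultaneously for all $a$, by polynomials in $\max_{a\le h}|\kappa_a-1|/\eps$ and $\max_{a>h}\kappa_a/\eps$.

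We sum these expansions over $a$. For $U$ we apply the Marcinkiewicz--Zygmund inequality to each coefficient, conditionally on $Y_-$. This gives
\begin{equation}\label{U}
\bar f:=\frac1\nu\sum_af_a\in\cA,\qquad U-\bar fI\in\nu^{-1/2}\cA\quad\text{entrywise}.
\end{equation}
For $J=\emptyset$ we get $\rho\in\cA$. For $J\neq\emptyset$, Lemma~\ref{eig}(b) gives $1/\Delta\in\cA$. By Lemma~\ref{alg}, the diagonal entries of $\Gamma$ and $N$ therefore lie in $\cA$, and their off-diagonal entries lie in $\nu^{-1/2}\cA$.

\emph{Step 3: the trace.} Use Lemma~\ref{ibp} with $X=M(w)$, and write $D=D_X$. Since $\tr(M\Gamma)=\tr R-\tr P=\nu t\rho/w$ and $t'=t/w+\nu^{-1}\tr M$, we get $\E[F\Theta]=\E[DF]$, where
\[
\Theta=\nu\rho\,b-c,\qquad b=t'+\frac1\nu\sum_iM_iQ_i\Gamma_{ii},\qquad c=\frac1\nu\sum_iM_iQ_iN_{ii}(w,w).
\]
By \eqref{pi} and $t'=1/k(w,w)$, both $b$ and $c$ lie in $\cA$.

The matrix $R(1)$ is an orthogonal projector with trace $p-n=\sum r_i$. Hence $\nu b(1)=\sum q_iR_{ii}(1)=\sum r_i(1-R_{ii}(1))$. Adding the two expressions gives
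\[
2\nu b(1)\ge\sum_i\min(q_i,r_i)\ge\nu,
\]
so $1/b\in\cA$.

Next, \eqref{ibp2}, \eqref{pi} and the off-diagonal bounds of Step~2 give
\[
\nu D\Gamma_{ii}(z)=2M_i(w)N_{ii}(z,w)+2\sum_j\Gamma_{ij}(z)Q_j(z)M_j(w)N_{ji}(z,w)\in\cA .
\]
With Lemma~\ref{alg}(b), this shows $Db(z),Dc(z)\in\nu^{-1}\cA$. Using $G(z)^2=-k(z,z)G'(z)$, we also find
\begin{align*}
D\rho(z)&=\frac{2zw}{\nu^2}\tr\{Q(w)YG(w)G(z)^2Y^T\}\\
&=-\frac{2k(z,z)}{\nu^2}\,z\partial_z\sum_iQ_i(z)M_i(w)N_{ii}(z,w)\in\nu^{-1}\cA .
\end{align*}
Consequently $D\Theta(z)\in\cA$.

Let $\ell$ have order $s$, and let $r\ge1$ be an integer. The choice $F=(\ell\Theta)^{2r-1}$ gives
\[
\E(\ell\Theta)^{2r}=(2r-1)\E[(\ell\Theta)^{2r-2}(\ell\otimes\ell)D\Theta].
\]
H\"older's inequality yields $\ell\Theta\prec\eps^s$. This implies $\Theta\in\cA$. To see it, fix $s$ and take functionals $\ell_j$ dual to the linearly independent functions $w^j$, $|j|<s$. Then $\ell_j$ has order $|j|$, and each Taylor coefficient of $\Theta-\sum_j(\ell_j\Theta)w^j$ is a functional of order $s$ applied to $\Theta$. We conclude that $\rho=(\Theta+c)/(\nu b)\in\nu^{-1}\cA$.

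\emph{Step 4: the entries.} Take the logarithmic derivative of
\[
\det(Y^TY+tI)=\det(Y_-^TY_-+tI)\,\Delta/\det P_J .
\]
It gives $1+\rho-\bar f=\nu^{-1}k(w,w)(w\Delta'/\Delta-\tr Q_J)$, so $\bar f-1\in\nu^{-1}\cA$. By \eqref{U} and Lemma~\ref{alg}(c), all entries of $\Gamma$ lie in $\nu^{-1/2}\cA$. The claims on $\Psi$, $\Xi$ and $\Omega$ follow.

It remains to prove \eqref{fine}. From $\Gamma_J=(I+\Psi_J)(I-U)$ we now get
\begin{equation}\label{lin}
\Gamma_J\in-\frac1\nu\sum_af_a(\xi_a\xi_a^T-I)+\nu^{-1}\cA .
\end{equation}
The resolvent identity for $G_-$ gives
\[
\frac1\nu\sum_af_a(z)f_a(w)=k(z,w)\{\bar f(w)-w\bar f[z,w]\}\in k+\nu^{-1}\cA .
\]
If $\ell$ has order $s\ge1$, then $\ell\otimes\ell$ annihilates $1-\alpha(z+w-2)$. So \eqref{k} and \eqref{par} give $\nu^{-1}\sum_a(\ell f_a)^2\prec\gamma^2\eps^{2s}$. Applying $\ell$ to \eqref{lin} and conditioning on $Y_-$, we obtain
\[
\ell\Gamma_{ij}\prec\gamma\eps^s\nu^{-1/2}+\eps^s\nu^{-1}\le2\gamma\eps^s\nu^{-1/2}.
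\]
The cases $s=1$ and $s=2$ are \eqref{fine}.
\end{proof}

\section{Discriminant function coefficients under large-dimensional asymptotics}

We return to general $p\ne n$. Put
\[
c_{ij}=(1+\bar q-q_i-q_j)^2+\omega
\]
and
\begin{equation}\label{v}
v^2=\lambda\sum_iq_i^2u_i^2+\frac1{2\nu}\sum_{i,j}c_{ij}(u_id_j+u_jd_i)^2+\frac\lambda\nu\sum_{i,j}(1+\delta_{ij})c_{ij}u_i^2q_j^2 .
\end{equation}
The standardized statistic is
\[
\theta^*=\frac1v\Big(\frac\nu n\hat\theta-l^T\Sigma(\Sigma+\tau I)^{-2}(\mu_1-\mu_2)\Big).
\]

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $n_1,n_2$, all $p\ne n$, all positive definite $\Sigma$, all $\mu_1,\mu_2$ and all $l\ne0$,
\[
d_{TV}\big(\theta^*,\mathcal N(0,1)\big)\le C\eta ,
\]
where $\eta$ is given by \eqref{eta}.
\end{theorem}

\begin{proof}
We use Stein's bound (see Nourdin and Peccati (2012, Theorem~3.3.1)). For integrable $F$,
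\begin{equation}\label{stein}
d_{TV}(F,\mathcal N(0,1))\le\sup_\varphi|\E[\varphi'(F)-F\varphi(F)]|,
\end{equation}
where $\varphi$ ranges over the $C^1$ functions with $|\varphi|\le\sqrt{\pi/2}$ and $|\varphi'|\le2$. In Steps 1 and 2, $p>n$. Since $\eta\ge\nu^{-1/2}$, we may assume that $\nu$ exceeds any fixed constant.

\emph{Step 1: a fixed vector.} For $y\ne0$ put $\mathcal V(y)=\frac12\sum_{i,j}c_{ij}(u_iy_j+u_jy_i)^2$. We claim that
\begin{equation}\label{cond}
d_{TV}\big(u^TTy,\ \mathcal N(u^Ty,\mathcal V(y)/\nu)\big)\le C\eta .
\end{equation}
By homogeneity, assume $\mathcal V(y)=1$. Let
\[
X_1=\tfrac12(uy^T+yu^T),\qquad X_0=\Lambda X_1+X_1\Lambda-X_1 .
\]
These matrices are symmetric and have rank at most four. By Lemma~\ref{alg}(a) and \eqref{kc}, with $a,b\in\{0,1\}$,
\begin{gather*}
F:=\sqrt\nu\,u^T(T-I)y=\sqrt\nu\sum_a\tr(X_a\Gamma^{(a)}),\\
1=2\|X_0-\bar qX_1\|_F^2+2\omega\|X_1\|_F^2=2\sum_{a,b}k^{(a,b)}\tr(X_aX_b).
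\end{gather*}
In particular, $\|X_a\|\le2\omega^{-a/2}$.

Apply \eqref{ibp1} to $\varphi(F)$ with $X=\sqrt\nu X_b$, take the $b$th Taylor coefficient, and sum over $b$. By \eqref{ibp2} the result is
\begin{equation}\label{se}
\E[(F+\mathcal R)\varphi(F)]=\E[\mathcal S\varphi'(F)],
\end{equation}
where
\[
\mathcal R=\sqrt\nu\sum_b\tr(X_b\Omega^{(b)}),\qquad
\mathcal S=2\sum_{a,b}\big[k\,\tr\{X_a(I+\Psi(z))X_b(I+\Xi)\}\big]^{(a,b)} .
\]
Observe that $\Xi^{(1,1)}=\Gamma^{(2)}+\Gamma^{(3)}$ and $\eps\nu^{-1/2}=\eta\sqrt\omega$. Hence \eqref{kc} and Theorem~\ref{mom} give, entrywise and for $a,b\in\{0,1\}$,
\begin{equation}\label{grade}
k^{(a,b)}\prec\omega^{(a+b)/2},\quad \Psi^{(a)}\prec\eta\omega^{a/2},\quad \Xi^{(a,b)}\prec\eta\omega^{(a+b)/2},\quad \sqrt\nu\,\Omega^{(b)}\prec\eta\omega^{b/2}.
\end{equation}

The same bounds hold for bilinear forms in deterministic unit vectors $x,x'$. Let $B$ be one of the matrices in \eqref{grade}. Changing the signs of rows of $Y$ preserves the law of $Y$ and conjugates $B$ by the sign matrix. So $x^TBx'$ has the law of
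\[
\sum_ix_ix_i'B_{ii}+\sum_{i\ne j}s_is_jx_ix_j'B_{ij},
\]
with random signs $s_i$ independent of $B$. The $L^r$ norm of a Rademacher chaos of degree two is at most $r-1$ times its $L^2$ norm for $r\ge2$ (Bonami's inequality). Together with Minkowski's inequality, this gives $\|x^TBx'\|_{L^r}\le C_r\max_{i,j}\|B_{ij}\|_{L^r}$.

Now expand $\mathcal S$, using the spectral decompositions of $X_a$ and $X_b$. The terms without $\Psi$ and $\Xi$ add up to $1$. In every other term the factor $\omega^{(a+b)/2}$ from \eqref{grade} compensates $\|X_a\|\|X_b\|$, and at least one factor $\eta\le1$ remains. Thus $\mathcal S-1\prec\eta$, and likewise $\mathcal R\prec\eta$. Then \eqref{stein} and \eqref{se} prove \eqref{cond}.

\emph{Step 2: the sample means.} Write $\mathcal V(y)/\nu=|By|^2$ with a deterministic $p\times p$ matrix $B$, and let $y=d+\sqrt\lambda\Lambda g$. By \eqref{rep} and \eqref{cond}, the law of $v\theta^*$ is within $C\eta$ of the law of
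\[
F_*=\sqrt\lambda\,u^T\Lambda g+\zeta^TBy,
\]
where $\zeta\sim\mathcal N_p(0,I)$ is independent of $g$. Integrate the first summand by parts in $g$ and the second in $\zeta$. This gives $\E[F_*\varphi(F_*)]=\E[\mathcal S_*\varphi'(F_*)]$ with
\[
\mathcal S_*=\lambda|\Lambda u|^2+\lambda\zeta^TB\Lambda^2u+|By|^2 .
\]
We have $\E\mathcal S_*=v^2$. The two random summands are uncorrelated, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}\mathcal S_*\le4\lambda\|B\Lambda\|^2v^2$. By \eqref{stein},
\[
d_{TV}(F_*/v,\mathcal N(0,1))\le4\sqrt\lambda\,\|B\Lambda\|/v .
\]

Since $q_j^2c_{ij}\le3m_j^2+3\bar q^2+3q_i^2+\omega\le7\eps^2+3q_i^2$,
\[
\nu\|B\Lambda\|^2\le2\max_j\sum_iq_j^2c_{ij}u_i^2\le14\eps^2|u|^2+6|\Lambda u|^2 .
\]
On the other hand, for every $i$,
\[
q_i^2+\frac1\nu\sum_jq_j^2c_{ij}\ge\frac\omega2 .
\]
If $\sum q_j^2\ge\nu$, this follows from $c_{ij}\ge\omega$. Otherwise the left side is at least
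\[
\frac1\nu\sum_jq_j^2\{q_i^2+(r_j+\bar q-q_i)^2\}\ge\frac1{2\nu}\sum_jq_j^2(r_j+\bar q)^2\ge\frac\omega2 .
\]
Hence $v^2\ge\lambda\max\{|\Lambda u|^2,\omega|u|^2/2\}$, and $\lambda\|B\Lambda\|^2/v^2\le34\eta^2$. This proves the theorem for $p>n$.

\emph{Step 3: the case $p<n$.} Append $s$ independent variables of variance $s^{-3}$, extend $l$ and $\mu$ by zeros, and let $s\to\infty$ with everything else fixed. In the enlarged model $\tau\le s^{-2}$. So $r_i=O(s^{-2})$ for $i\le p$, and $q_i\sim(n-p)/s$ for $i>p$. It follows that $\nu$, $\eta$, $v$ and $l^TA\mu$ converge to their values in the original model.

Write $nS_{pl}=WW^T$ with a Gaussian $p\times n$ matrix $W$. Let $W_s$ and $\breve x_s$ be the appended blocks of $W$ and $\breve x$. The enlarged statistic is
\[
n\,l^TW(W^TW+W_s^TW_s)^{-2}(W^T\breve x+W_s^T\breve x_s).
\]
By the law of large numbers, $s^2W_s^TW_s\to I$ and $s^2W_s^T\breve x_s\to0$. Therefore
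\[
(W^TW+W_s^TW_s)^{-1}W^T\to W^+,\qquad (W^TW+W_s^TW_s)^{-1}W_s^T\breve x_s\to0,
\]
and the enlarged statistic converges to $\hat\theta$. Total variation distance is lower semicontinuous under weak convergence, so the bound passes to the limit.
\end{proof}

For $p<n$ we have $c_{ij}=1$, and \eqref{v} becomes
\[
v^2=\frac{(l^T\Sigma^{-1}\mu)^2+l^T\Sigma^{-1}l\,\{\mu^T\Sigma^{-1}\mu+\lambda(n+1)\}}{n-p}.
\]
This is the finite-sample form of the variance in Theorem~4 of Bodnar et al.\ (2017). Theorem~\ref{main} needs neither their growth conditions on $l$ and $\mu$ nor comparable group sizes, and it allows $p/n\to1$. For $p>n$ the centring involves $A\mu$ instead of $\Sigma^{-1}\mu$, in agreement with the first-order limit of Bodnar and Parolya (2024).

The variance is a positive definite quadratic form, $v^2=l^T\Upsilon l$. Since the bound is uniform in $l$, the Cram\'er--Wold device gives a joint limit as well. If $\eta\to0$, then
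\[
(L\Upsilon L^T)^{-1/2}L\Big(\frac\nu n\hat a-A\mu\Big)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,I)
\]
for any matrices $L$ of full row rank with a fixed number of rows.

\subsection{Necessity of the condition}

\begin{theorem}\label{nec}
For any sequence of models $(n_1,n_2,p,\Sigma)$ with $p\ne n$,
\[
\sup_{l\ne0,\ \mu_1,\mu_2}\ \sup_x|\mathbb P(\theta^*\le x)-\Phi(x)|\to0\qquad\text{if and only if}\qquad\eta\to0 .
\]
If $\nu\to\infty$ but $\eta\not\to0$, then no other deterministic centring and scaling of $\hat\theta$ gives uniform asymptotic normality either.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{main}. If $\eta\not\to0$, then along a subsequence either $\nu$ is bounded, or $\nu\to\infty$ and $\eta\ge\eta_0>0$. Let $e_1,\dots,e_p$ be the coordinate vectors.

\emph{Case 1: $\nu$ is bounded.} In each model take $l=e_p$ and $\mu=ae_p$, and let $a\to\infty$. Then $\theta^*\to(T_{pp}-1)\sqrt{\nu/(2c_{pp})}$. For $p<n$ we have $c_{pp}=1$. For $p>n$, the inequality $q_p\le\bar q$ gives $c_{pp}\ge(1-\bar q)^2+\bar q^2\ge1/2$. Since $T_{pp}\ge0$, the limit is at least $-\sqrt\nu$. So the supremum in the theorem is at least $\Phi(-\sqrt\nu)$.

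\emph{Case 2: $\nu\to\infty$ and $\eta\ge\eta_0$.} Eventually $p>n$, and $\gamma\to0$ by \eqref{par}. Hence $\eps=m_j=q_jr_j$ for some $j$. Put $i=p$. Then
\[
q_i\le\sqrt\omega\le\gamma\min(q_j,r_j),
\]
so $i\ne j$. Abbreviate $\Gamma^0=\Gamma^{(0)}$. By Lemma~\ref{alg}(a) and \eqref{fine},
\begin{equation}\label{T}
T_{ab}=\delta_{ab}+(q_a-r_b)\Gamma^0_{ab}+O_\prec(\sqrt{\omega/\nu}).
\end{equation}

Choose $l$ and $\mu$ so that $u=e_i+(\sqrt\omega/q_j)e_j$ and $d=(\sqrt{\lambda\omega n}/r_j)e_j$. Then \eqref{rep} gives
\[
F:=\frac{(\nu/n)\hat\theta-u^Td}{\sqrt{\lambda\omega n/\nu}}=F_1+F_2+F_3+O_\prec(\gamma),
\]
where
\[
F_1=\frac{(T\Lambda g)_i}{\sqrt{\omega n/\nu}},\qquad F_2=\frac{(T\Lambda g)_j}{q_j\sqrt{n/\nu}},\qquad F_3=\frac{\sqrt\nu\,T_{ij}}{r_j}.
\]
Condition on $T$, and use \eqref{T} together with $\sum_bq_b^2(r_b^2+\omega)\le n\omega$. This shows that $F_1,F_2,F_3\prec1$ and
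\[
F_2=\sqrt{\frac\nu n}\Big(g_j+\sum_{b\ne i,j}q_b\Gamma^0_{jb}g_b\Big)+O_\prec(\gamma),\qquad F_3=-\sqrt\nu\,\Gamma^0_{ij}+O_\prec(\gamma).
\]

Changing the sign of the $i$th row of $(Y,g)$ changes the signs of $F_1$ and $F_3$. The $j$th row does the same for $F_2$ and $F_3$. Hence $\E F=O(\gamma)$ and $\E F^3=6\E[F_1F_2F_3]+O(\gamma)$. Integrating over $g$, we get
\begin{equation}\label{third}
\E F^3=-\frac{6\nu^{3/2}}{n\sqrt\omega}\Big\{q_j\E[T_{ij}\Gamma^0_{ij}]+\sum_{b\ne i,j}q_b^2\E[T_{ib}\Gamma^0_{jb}\Gamma^0_{ij}]\Big\}+O(\gamma).
\end{equation}

For $a\ne b$, Lemma~\ref{ibp} with $X=e_ae_b^T$ and $w=1$ gives $\nu\E(\Gamma^0_{ab})^2=1+O(\nu^{-1/2})$. By \eqref{T}, the first term in braces is therefore $-\eps\nu^{-1}(1+O(\gamma))$.

For the remaining terms let $D=D_X$ with $X=e_ie_j^T$ and $w=1$. If $b\ne i,j$, then \eqref{ibp2} and Theorem~\ref{mom} give
\[
D\Gamma^0_{jb},\ D\Gamma^0_{ib}\prec\nu^{-3/2},\qquad \nu D\Gamma_{ib}(z)\in N_{jb}(z,1)+\nu^{-1}\cA .
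\]
By Lemma~\ref{alg}(b),
\[
N_{jb}(z,1)=k(z,1)\{Q_j(z)\Gamma_{jb}(z)-r_b\Gamma^0_{jb}+\Gamma_{jb}[z,1]\}.
\]
Since $Q_j'(1)=-\eps$, it follows from \eqref{kc} and \eqref{fine} that the derivative at $z=1$ equals $-\eps\Gamma^0_{jb}+O_\prec(\sqrt{\omega/\nu})$. Also $\eps/\nu\le\sqrt{\omega/\nu}$. Thus
\[
\nu DT_{ib}=-\eps\Gamma^0_{jb}+O_\prec\big((r_b+\sqrt\omega)\nu^{-1/2}\big),\qquad T_{ib}\prec(r_b+\sqrt\omega)\nu^{-1/2}.
\]
Applying \eqref{ibp1} to $T_{ib}\Gamma^0_{jb}$ and using $\Omega^{(0)}_{ji}\prec\nu^{-1}$, we obtain
\[
\E[T_{ib}\Gamma^0_{jb}\Gamma^0_{ij}]=\nu^{-2}\{-\eps+O(r_b+\sqrt\omega)\}.
\]

Now $\sum_bq_b^2=n-\nu$ and $\sum_bq_b^2(r_b+\sqrt\omega)\le n\sqrt\omega=n\gamma\eps$. The braces in \eqref{third} therefore equal $-\eps n\nu^{-2}(1+O(\gamma))$, and
\[
\E F^3=6\eta+O(\gamma).
\]
The fourth moments of $F$ are bounded. So $F$ is tight, and every weak limit point has mean zero and third moment at least $6\eta_0$. Such a law is neither normal nor degenerate, and hence it is not a weak limit of normal laws. The Kolmogorov distance from the law of $\hat\theta$ to the set of all normal laws thus stays bounded away from zero.
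\end{proof}

For $p<n$ the order of the bound in Theorem~\ref{main} is also exact. In Case~1 one then has $T_{pp}\sim\nu/\chi^2_{\nu+1}$, and the Edgeworth expansion gives $\mathbb P(T_{pp}\le1)=\frac12+(6\sqrt{\pi\nu})^{-1}+o(\nu^{-1/2})$. For $p>n$, Theorem~\ref{nec} identifies the exact range of validity; we do not claim that $\eta$ is the exact order of the error for every $\Sigma$.

\subsection{Special covariance structures}

\begin{corollary}
(a) If $\sigma_1/\sigma_p\le K$, then $\eta\asymp\min(n,|p-n|)^{-1/2}$, with constants depending only on $K$.

(b) If $p\ge2n$ and $\sum_{i>n/2}\sigma_i\le Kn\sigma_{2n}$, then $\eta\asymp n^{-1/2}$, with constants depending only on $K$. This covers $\sigma_i=i^{-a}$ for fixed $a>1$ and every $p\ge2n$.

(c) Let $\sigma_1=s\ge1$, $\sigma_2=\dots=\sigma_p=1$, $p\ge2n$ and $n\to\infty$. Then $\eta\to0$ if and only if
\[
\min\Big\{\frac s{\sqrt p},\ \frac{p^{3/2}}{sn^2}\Big\}\to0 .
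\]
\end{corollary}

\begin{proof}
(a) The case $p<n$ is immediate. For $p>n$ the $q_i$ are mutually comparable, and so are the $r_i$. Hence $q_i\asymp n/p$, $r_i\asymp(p-n)/p$ and $\nu\asymp\min(n,p-n)$. Moreover, $\max m_i^2/\sum m_i^2\asymp1/p\le1/\nu$.

(b) From $\sum q_i=n$ we get $\tau\ge\sigma_{2n}$. From $n/2\le\sum_{i>n/2}\sigma_i/\tau$ we get $\tau\le2K\sigma_{2n}$. Also $\sigma_n\le2K\sigma_{2n}$. So $m_i\asymp1$ for $n<i\le2n$, and $\nu\asymp\nu\omega\asymp n$.

(c) Here $\tau\asymp p/n$, $\nu\asymp n$, $m_2\asymp n/p$ and $m_1\asymp\min\{sn/p,\,p/(sn)\}$. Since $\nu\bar q=O(m_1+n^2/p)$, we find $\nu\omega\asymp m_1^2+n^2/p$. Thus $\eta\to0$ exactly when $m_1\sqrt p/n\to0$.
\end{proof}

By part (a), for a well-conditioned covariance matrix the approximation holds whenever $n$ and $|p-n|$ both diverge, at any relative speed. Part (c) shows that one large eigenvalue can impose an upper limit on the dimension. The approximation holds for all sizes of that eigenvalue if and only if $p=o(n^2)$, the least favourable size being $s\asymp p/n$. For equicorrelated variables with a fixed correlation in $(0,1)$ one has $s\asymp p$, and the approximation holds if and only if $p=o(n^4)$.

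\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bai, Z.~D., Miao, B.~Q., and Pan, G.~M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.}, 35:1532--1572.

Bodnar, T., Mazur, S., Ngailo, E., and Parolya, N. (2017). Discriminant analysis in small and large dimensions. arXiv:1705.02826.

Bodnar, T., Mazur, S., and Parolya, N. (2019). Central limit theorems for functionals of large sample covariance matrix and mean vector in matrix-variate location mixture of normal distributions. \emph{Scand. J. Statist.}, 46:636--660.

Bodnar, T. and Okhrin, Y. (2011). On the product of inverse Wishart and normal distributions with applications to discriminant analysis and portfolio theory. \emph{Scand. J. Statist.}, 38:311--331.

Bodnar, T. and Parolya, N. (2024). Reviving pseudo-inverses: Asymptotic properties of large dimensional Moore--Penrose and ridge-type inverses with applications. arXiv:2403.15792.

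Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143:1--40.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann. Statist.}, 52. arXiv:2210.08571.

Cook, R.~D. and Forzani, L. (2011). On the mean and variance of the generalized inverse of a singular Wishart matrix. \emph{Electron. J. Statist.}, 5:146--158.

Halko, N., Martinsson, P.~G., and Tropp, J.~A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53:217--288.

He, Y., Knowles, A., and Rosenthal, R. (2018). Isotropic self-consistent equations for mean-field random matrices. \emph{Probab. Theory Related Fields}, 171:203--249.

Hong, S., Li, W., and Pan, G. (2026). High-dimensional precision matrix quadratic forms: Estimation framework for $p>n$. arXiv:2601.03815.

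Imori, S. and von Rosen, D. (2020). On the mean and dispersion of the Moore--Penrose generalized inverse of a Wishart matrix. \emph{Electron. J. Linear Algebra}, 36:124--133.

Kotsiuba, I. and Mazur, S. (2016). On the asymptotic and approximate distributions of the product of an inverse Wishart matrix and a Gaussian vector. \emph{Theory Probab. Math. Statist.}, 93:103--112.

Lambert, G., Ledoux, M., and Webb, C. (2019). Quantitative normal approximation of linear statistics of $\beta$-ensembles. \emph{Ann. Probab.}, 47:2619--2685.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338.

Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Pastur, L. and Shcherbina, M. (2011). \emph{Eigenvalue Distribution of Large Random Matrices}. American Mathematical Society.

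Raudys, S. and Duin, R.~P.~W. (1998). Expected classification error of the Fisher linear classifier with pseudo-inverse covariance matrix. \emph{Pattern Recognit. Lett.}, 19:385--392.

Yang, F. (2020). Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999.

Yin, Y. and Zhou, W. (2024). Limiting behavior of bilinear forms for the resolvent of sample covariance matrices under elliptical distribution with applications. arXiv:2312.16373.

\endgroup
\end{document}
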